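# Exact Convergence Conditions for Space-Time Diffusion with Infinitely Many Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the space-time diffusion scheme of Xiao, Boyd and Lall, in which sensors measure asynchronously and communicate over time-varying undirected graphs. For the scalar model, we give a necessary and sufficient condition for a node to be mean-square consistent, valid for every measurement schedule and graph sequence. Under this condition the node also converges to the true value along every noise path that averages to zero at each sensor that never stops measuring. The condition shows that the convergence conjecture of Xiao, Boyd and Lall is false. The conjecture becomes true if idle steps are counted as empty measurements. For that variant we treat the vector model, with arbitrary deterministic measurement matrices and martingale-difference noise of bounded normalized variance. If the infinitely occurring graphs are jointly connected, every local estimate converges, almost surely and in mean square, to the same limit as the centralized least-squares estimate.

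**Categories and Subject Descriptors:** G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**].

**General Terms:** Algorithms, Theory.

**Keywords:** distributed estimation, average consensus, strong consistency, maximal inequalities.

## 1. INTRODUCTION

A sensor network that runs for a long time rarely collects or exchanges data at a uniform pace. Some sensors stop measuring, others measure at very different rates, and links may be down for longer and longer periods. None of this troubles a fusion center, whose estimate is consistent as long as the total information grows without bound. In this paper we ask when peer-to-peer diffusion has the same property.

### 1.1 The estimation model

A network of $n$ sensors estimates $\theta\in\mathbf R^m$. Node $i$ observes

$$y_i(t)=A_i(t)\theta+v_i(t),\qquad t\in\mathcal T_i\subseteq\{0,1,\ldots\}.$$

In the standard model, the noises are independent and Gaussian, with zero mean and covariances $\Sigma_i(t)\succ0$. The information collected before time $t$ is

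$$J(t)=\sum_i\sum_{s\in\mathcal T_i,\ s<t}A_i(s)^T\Sigma_i(s)^{-1}A_i(s).$$

When $J(t)$ is invertible, the maximum-likelihood estimate is

$$\hat\theta_{\rm ML}(t)=J(t)^{-1}\sum_i\sum_{s\in\mathcal T_i,\ s<t}A_i(s)^T\Sigma_i(s)^{-1}y_i(s).$$

We keep this notation for non-Gaussian noise. The *scalar model* is the case $m=1$, $A_i(t)=\Sigma_i(t)=1$.

At time $t$ the nodes communicate over an undirected graph $(\mathcal V,\mathcal E(t))$, in which node $i$ has neighbors $\mathcal N_i(t)$. Let $\mathcal G(\infty)$ be the graph of links that are active infinitely often. It is connected exactly when the infinitely occurring graphs are jointly connected. Schedules, graphs and the matrices $A_i(t)$, $\Sigma_i(t)$ are deterministic unless stated otherwise. Almost sure statements extend, by conditioning, to random ones that are independent of the noise.

### 1.2 The convergence problem

Xiao, Boyd and Lall [9] introduced space-time diffusion. They proved that it computes the maximum-likelihood estimate when all $\mathcal T_i$ are finite and $\mathcal G(\infty)$ is connected [9, Theorem 2]. With infinitely many measurements, they proved mean-square consistency in the scalar model for nodes whose share of all measurements stays bounded away from zero [9, Theorem 4]. They conjectured that all nodes are mean-square consistent if every component of $\mathcal G(\infty)$ contains a node that measures infinitely often [9, Conjecture 5].

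Later work concerns related recursions. Calafiore and Abrate [2] give sufficient conditions for consistency of a consensus-based least-squares scheme on changing graphs. Yan and Ishii [11] prove mean-square consistency of a different estimator, assuming bounded regressors, cooperative persistent excitation, and balanced digraphs that are connected over windows of fixed length.

The closest almost sure result we know is due to Xie, Zhang and Guo [10]. It assumes a fixed connected graph, noise moments of order above two, and a smallest information eigenvalue that outgrows the logarithm of the largest. It allows regressors generated by feedback, which we do not. For deterministic regressors, however, a fusion center needs much less. Lai, Robbins and Wei [7] showed that $\lambda_{\min}(J(t))\to\infty$ suffices for martingale-difference noise of bounded variance.

We prove two main results.

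- **The original scheme, scalar model.** Theorem 1 identifies the limit at every node and decides exactly which nodes are consistent. It contains Theorems 2 and 4 of [9], and it disproves the conjecture.
- **The scheme with idle steps counted, vector model.** Theorem 4 shows that, when $\mathcal G(\infty)$ is connected, every node has the same almost sure limit as the fusion center. This extends the Lai–Robbins–Wei theorem for martingale-difference noise to networks. Up to initialization, the recursion is that of [10]. For deterministic regressors we thus remove the logarithmic excitation condition, the fixed graph and the higher moments.

### 1.3 Outline

We recall the scheme in §2. The scalar result is stated in §3 and proved in §4. The vector result is stated in §5 and derived in §6 from a maximal inequality, which is proved in the appendix. Two counterexamples are given in §7.

## 2. REVIEW OF SPACE-TIME DIFFUSION

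A node joins the scheme of [9] at its first measurement, so in discussing that scheme we assume every $\mathcal T_i$ is nonempty. Define

$$d_i(t)=|\mathcal T_i\cap[0,t]|,\qquad d_i^{\rm ST}(t)=d_i(t)+\sum_{j\in\mathcal N_i(t)}d_j(t).$$

For $\{i,j\}\in\mathcal E(t)$ with $d_i(t)d_j(t)>0$, define the *flow*

$$c_{ij}(t)=\frac{d_i(t)d_j(t)}{\max\{d_i^{\rm ST}(t),d_j^{\rm ST}(t)\}}.$$

For all other $i\ne j$ let $c_{ij}(t)=0$, and put $c_{ii}(t)=d_i(t)-\sum_{j\ne i}c_{ij}(t)$. If $d_i>0$, then $c_{ii}\ge d_i^2/d_i^{\rm ST}$. Applying this at the endpoint with more measurements gives

$$\max\{c_{ii}(t),c_{jj}(t)\}\ge c_{ij}(t).\tag{1}$$

Let $M_{ij}(t)=c_{ij}(t)/d_i(t)$. If $d_i(t)=0$, take row $i$ of $M(t)$ from the identity. Then $M(t)$ is stochastic and $d(t)^TM(t)=d(t)^T$. In the scalar model, the scheme is as follows.

- **Temporal update.** If $t\in\mathcal T_i$, set $x_i(t_+)=x_i(t)+(y_i(t)-x_i(t))/d_i(t)$. Otherwise set $x_i(t_+)=x_i(t)$.
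- **Spatial update.** Set $x(t+1)=M(t)x(t_+)$.

In the vector model, the same updates are applied entrywise to the data $A_i^T\Sigma_i^{-1}A_i$ and $A_i^T\Sigma_i^{-1}y_i$. They produce states $P_i(t)$ and $q_i(t)$, and the local estimate is $P_i(t)^{-1}q_i(t)$.

## 3. AN EXACT CONDITION FOR CONSISTENCY

Call node $i$ *persistent* if $\mathcal T_i$ is infinite. The *flow graph* joins distinct nodes $i$ and $j$ when

$$\sum_{t=0}^\infty c_{ij}(t)=\infty.$$

This adapts the infinite flow graph of Touri and Nedić [8]. A component of the flow graph, and each of its nodes, is *anchored* if it contains a persistent node.

Set $v_j(s)=0$ for $s\notin\mathcal T_j$. The running average of the noise at node $j$ is $\bar v_j(t)=d_j(t)^{-1}\sum_{s\le t}v_j(s)$, taken as zero when $d_j(t)=0$.

**THEOREM 1.** *Consider the scalar model with any schedule and any graph sequence. For each component $C$ of the flow graph there are weights $w_j^C(s)\ge0$, $j\in\mathcal V$, $s\in\mathcal T_j$, determined by the schedule and the graphs. They are all zero if $C$ is anchored, they sum to one otherwise, and they have the following properties.*

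*(a) For every real noise sequence with $\bar v_j(t)\to0$ at each persistent node $j$,*

$$\lim_{t\to\infty}x_i(t)=\theta+\sum_{s=0}^\infty\ \sum_{j:\,s\in\mathcal T_j}w_j^C(s)v_j(s),\qquad i\in C.\tag{2}$$

*(b) If the noises are uncorrelated with zero mean and unit variance, then (2) holds in mean square, and*

$$\mathbf E\,(x_i(t+1)-\theta)^2\le1/d_i(t)\quad\text{whenever }d_i(t)>0.$$

*In particular, $x_i(t)\to\theta$ in mean square if and only if $i$ is anchored.*

Part (a) is deterministic, so any strong law at the individual sensors passes to all anchored nodes. It suffices, for example, that the successive noises of each persistent node are stationary and ergodic with zero mean. No variance is needed, and the graphs may depend on the data in any way.

For independent Gaussian noises, the limit at an unanchored node is Gaussian with positive variance. It therefore differs from $\theta$ almost surely.

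**COROLLARY 2.** *Every persistent node is anchored. So is every node joined to a persistent node by a path whose links $e$ all satisfy*

$$\sum_{t:\,e\in\mathcal E(t)}\frac1{t+1}=\infty.\tag{3}$$

Indeed, once all nodes have measured, an active link has flow at least $1/(n(t+1))$. Condition (3) holds for links with bounded gaps between activations. It holds almost surely for links activated independently with a fixed positive probability. We show in §7.1 that it is sharp.

## 4. CONVERGENCE IN THE SCALAR MODEL

We write the error as a weighted average of the noises, bound the total variation of the weights, and then identify their limits.

### 4.1 A bound on total variation

Variation bounds for averaging systems appear in Chazelle [3] and in Hendrickx and Tsitsiklis [6], and we borrow the idea of sorting the states from that literature. Here the bound must be uniform over node masses that grow and have unbounded ratios. We obtain it from a sum of values of the Lorenz curve.

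**LEMMA 3.** *For $0\le s\le\tau$, let $c(s)$ be a symmetric nonnegative $n\times n$ matrix whose row sums $d_j(s)$ are nondecreasing in $s$. Suppose $\max\{c_{jj}(s),c_{kk}(s)\}\ge\delta c_{jk}(s)$ for all $j,k,s$, where $0<\delta\le1$. Let $f(0),\ldots,f(\tau+1)$ be nonnegative vectors with*

$$d_j(s)f_j(s)=\sum_kc_{jk}(s)f_k(s+1).$$

*Then, with $B=n^22^{n+1}/\delta$,*

$$\sum_{s,j}d_j(s)|f_j(s)-f_j(s+1)|\le\sum_{s,j,k}c_{jk}(s)|f_j(s+1)-f_k(s+1)|\le B\,d(\tau)^Tf(\tau+1).$$

*Proof.* The first inequality is the triangle inequality. For the second, given $U\subseteq\mathcal V$, define

$$L_U(d,f)=\max\Big\{h^Tf:\ 0\le h\le d,\ \sum_jh_j\le\sum_{j\in U}d_j\Big\},\qquad\Psi(d,f)=\sum_UL_U(d,f).$$

For $f\ge0$, the function $\Psi$ is nondecreasing in $d$, and $0\le\Psi(d,f)\le2^nd^Tf$.

Fix $s$, and write $c=c(s)$, $d=d(s)$, $f=f(s)$, $g=f(s+1)$. Since $f\ge0$, the maximum $L_U(d,f)$ is attained at some $h_j=\kappa_jd_j$ with $\kappa_j\in[0,1]$ and $\sum_jh_j=\sum_{j\in U}d_j$. Put $h'_k=\sum_j\kappa_jc_{jk}$. Then

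$$L_U(d,f)=h'^Tg,\qquad0\le h'\le d,\qquad\sum_kh'_k=\sum_{k\in U}d_k.$$

Hence $L_U(d,f)\le L_U(d,g)$ for every $U$.

Now label the nodes so that $g_1\ge\cdots\ge g_n$, and take $U=\{1,\ldots,l\}$ with $l<n$. Let

$$\rho=\sum_{k\le l}(d_k-h'_k)=\sum_{k>l}h'_k.$$

Then

$$L_U(d,g)-L_U(d,f)\ge\sum_{k\le l}d_kg_k-h'^Tg\ge\rho\,(g_l-g_{l+1}).$$

Adding the two expressions for $\rho$ gives

$$2\rho=\sum_j\Big[(1-\kappa_j)\sum_{k\le l}c_{jk}+\kappa_j\sum_{k>l}c_{jk}\Big].$$

Suppose $p\le l<q$, and choose $j\in\{p,q\}$ with $c_{jj}\ge\delta c_{pq}$. For this $j$, one inner sum contains $c_{jj}$ and the other contains $c_{pq}$. Thus $2\rho\ge\delta c_{pq}$. Summing over $l=p,\ldots,q-1$, we get

$$\delta c_{pq}(g_p-g_q)\le2\big[\Psi(d,g)-\Psi(d,f)\big].$$

Finally, sum over the at most $n^2$ ordered pairs and over $s$. Since $\Psi(d(s),f(s))\ge\Psi(d(s-1),f(s))$, the differences on the right sum over $s$ to at most $\Psi(d(\tau),f(\tau+1))$. ∎

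By (1), the lemma applies to space-time diffusion with $\delta=1$.

### 4.2 The measurement weights

Let $r_j(s)=d_j(s-1)(x_j(s)-\theta)$. By symmetry of $c(s)$, the scheme reads

$$r(s+1)=M(s)^T(r(s)+v(s)),\qquad r(0)=0.$$

Fix $i$ and $t$ with $d_i(t)>0$. Let $f^t(t+1)$ be the $i$th unit vector divided by $d_i(t)$, and let $f^t(s)=M(s)f^t(s+1)$ for $s\le t$. Then

$$x_i(t+1)-\theta=\sum_{s=0}^tf^t(s)^Tv(s).\tag{4}$$

Since $d(s)^Tf^t(s)=d(s)^Tf^t(s+1)$, the total weight of the measurements taken up to time $\tau\le t$ is

$$\sum_{s\le\tau}(d(s)-d(s-1))^Tf^t(s)=d(\tau)^Tf^t(\tau+1).\tag{5}$$

This quantity is nondecreasing in $\tau$ and equals one at $\tau=t$. Together with stochasticity of $M(s)$, this gives

$$0\le f_j^t(s)\le\min\{1/d_i(t),\,1/d_j(s)\}.\tag{6}$$

Summation by parts in (4) yields

$$x_i(t+1)-\theta=\bar v_i(t)+\sum_{s\le t}\sum_jd_j(s)\big(f_j^t(s)-f_j^t(s+1)\big)\bar v_j(s).$$

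By Lemma 3, every real noise sequence therefore satisfies

$$\Big|\sum_{s\le t}f^t(s)^Tv(s)\Big|\le(1+B)\max_{j,\ s\le t}|\bar v_j(s)|.\tag{7}$$

### 4.3 Proof of Theorem 1

*Limits of the weights.* Let $C$ be the component of $i$ in the flow graph. By (6), every sequence of times $t\to\infty$ has a subsequence along which $f^t(s)$ converges for each $s$. Let $w(s)$ be such a limit. From (5) and Lemma 3,

$$w(s)=M(s)w(s+1),\qquad d(s)^Tw(s+1)\le1,$$

$$\sum_{s,j,k}c_{jk}(s)|w_j(s+1)-w_k(s+1)|\le B.$$

Since $d_j(s)\ge1$ eventually, each $w_j(s)$ has bounded variation, and hence a limit $\ell_j$. The last inequality forces $\ell$ to be constant on components of the flow graph. At a persistent node, $\ell_j=0$ because $w_j(s+1)\le1/d_j(s)$. So $\ell$ vanishes on every anchored component.

Let $C'$ be an unanchored component, and let $s$ be later than its last measurement. Flows within $C'$ cancel by symmetry, and $0\le f^t\le1$, so

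$$\Big|\sum_{j\in C'}|\mathcal T_j|\big(f_j^t(s)-f_j^t(s+1)\big)\Big|\le\sum_{j\in C',\,k\notin C'}c_{jk}(s).$$

The right side is summable in $s$. Also, $\sum_{j\in C'}|\mathcal T_j|f_j^t(t+1)$ equals one if $C'=C$ and zero otherwise. Sum the inequality from $s$ to $t$, let $t\to\infty$ along the subsequence, and then let $s\to\infty$. We obtain

$$\ell_j=\begin{cases}1/\sum_{k\in C}|\mathcal T_k|&\text{if }j\in C\text{ and }C\text{ is unanchored},\\0&\text{otherwise.}\end{cases}$$

Stochastic matrices do not increase the maximum norm. Hence $w(s)=M(s)w(s+1)$ has at most one solution with a given limit $\ell$. All subsequential limits thus agree, and $f^t(s)\to w^C(s)$, where $w^C$ depends on $i$ only through $C$.

If $C$ is anchored, then $\ell=0$ and so $w^C=0$. Otherwise, by (5), the total weight is $\lim_\tau d(\tau)^Tw^C(\tau+1)$. This is at most one and at least $\sum_{j\in C}|\mathcal T_j|\ell_j=1$.

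*Part (a).* Given $\epsilon>0$, choose $T$ so that only persistent nodes measure after $T$, and $|\bar v_j(s)|\le\epsilon$ at those nodes for $s\ge T$. For $T<T'\le\infty$, replace the noise by zero outside $(T,T']$. The resulting running averages are at most $2\epsilon$ in absolute value. By (7),

$$\Big|\sum_{T<s\le\min\{t,T'\}}f^t(s)^Tv(s)\Big|\le2(1+B)\epsilon.$$

Letting $t\to\infty$ with $T'$ finite shows that the series in (2) is Cauchy. Taking $T'=\infty$ bounds the tail of (4) uniformly in $t$. The finitely many terms with $s\le T$ converge, and (2) follows.

*Part (b).* The measurement weights sum to one and are at most $1/d_i(t)$, which gives the variance bound. By (6), the $k$th measurement of any node has weight at most $1/k$. Dominated convergence then shows that the weights converge in $\ell^2$, so (2) holds in mean square. The limiting error variance is the sum of the squared weights, which is zero exactly when $C$ is anchored. ∎

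If all $\mathcal T_j$ are finite and $\mathcal G(\infty)$ is connected, then the flow graph is connected and $w_j^C(s)=1/\sum_k|\mathcal T_k|$. This recovers [9, Theorem 2].

## 5. VECTOR ESTIMATION BY PADDED DIFFUSION

In the vector model the original scheme can fail even when the graph is fixed and connected and all nodes are persistent (§7.2). A small change removes both this failure and the one described by Theorem 1.

### 5.1 The padded scheme

Let each node record an empty measurement, with $A_i(t)=0$, at every idle step. Then $d_i(t)=t+1$ for all $i$, and $M(t)$ becomes the Metropolis matrix $W(t)$ of the physical graph:

$$W_{ij}(t)=\frac1{1+\max\{|\mathcal N_i(t)|,|\mathcal N_j(t)|\}},\qquad\{i,j\}\in\mathcal E(t).$$

If all nodes measure at every step, nothing has changed.

Put $H_j=\Sigma_j^{-1/2}A_j$ and $\varepsilon_j=\Sigma_j^{-1/2}v_j$, both zero at idle steps. Let $S_i(t)=tP_i(t)$ and $r_i(t)=t\,(q_i(t)-P_i(t)\theta)$. These start at zero and obey

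$$\begin{aligned}S_i(t+1)&=\sum_jW_{ij}(t)\big(S_j(t)+H_j(t)^TH_j(t)\big),\\ r_i(t+1)&=\sum_jW_{ij}(t)\big(r_j(t)+H_j(t)^T\varepsilon_j(t)\big).\end{aligned}\tag{8}$$

The local estimate is $\hat\theta_i(t)=\theta+S_i(t)^{-1}r_i(t)$. Recursions of this form are known [2, 10], and our contribution is their analysis.

In §5, §6 and the proof of Proposition 5 we assume the following.

- **Weights.** Each $W(t)$ is symmetric and stochastic. For a fixed $\delta>0$, its entries are at least $\delta$ on the diagonal and on active links, and they are zero elsewhere. Metropolis weights qualify with $\delta=1/n$.
- **Noise.** The stacked vectors $\varepsilon(t)$ form a martingale difference sequence with $\mathbf E\,\varepsilon(t)\varepsilon(t)^T\preceq I$.

Independent zero-mean noises with covariances $\Sigma_j(t)$ qualify, whatever their distributions. Any constant multiple of $I$ would serve as the bound, since a common rescaling of the $\Sigma_j(t)$ leaves the estimates unchanged.

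**THEOREM 4.** *Suppose $\mathcal G(\infty)$ is connected and $J(t)$ is invertible for some $t$. Then all $S_i(t)$ are invertible for large $t$, and there is a random vector $\theta_\infty$ such that*

$$\lim_{T\to\infty}\mathbf E\sup_{t\ge T}\Big(\|\hat\theta_{\rm ML}(t)-\theta_\infty\|^2+\sum_{i=1}^n\|\hat\theta_i(t)-\theta_\infty\|^2\Big)=0.$$

*Thus all local estimates and the centralized estimate converge to $\theta_\infty$, almost surely and in mean square. Moreover,*

$$\mathbf E\,(\theta_\infty-\theta)(\theta_\infty-\theta)^T\preceq\lim_{t\to\infty}J(t)^{-1},$$

*with equality for independent noises with covariances $\Sigma_j(t)$. Hence $\lambda_{\min}(J(t))\to\infty$ is sufficient for strong consistency at every node, and for such independent noises it is also necessary.*

The number of measurements may be finite or infinite. There is no bound on the measurement matrices, on the condition number of $J(t)$, or on the time between link activations.

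### 5.2 Properties of the estimate trajectories

The main tool bounds the whole future of the estimates in terms of the information matrices at one time. Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)=I$. Fix $u\in\mathbf R^m$ and define

$$e_i(t)=u^T(\hat\theta_i(t)-\theta),\qquad\sigma_i(t)=u^TS_i(t)^{-1}u.$$

**PROPOSITION 5.** *Suppose that no link leaves $C\subseteq\mathcal V$ at times $t\ge T$, and that $S_i(T)\succ0$ for $i\in C$. Then, for $t\ge T$ and $i\in C$, we have $S_i(t)\succ0$ and $\mathbf E\,e_i(t)^2\le\sigma_i(t)$. The sum $\sigma(t)=\sum_{i\in C}\sigma_i(t)$ is nonincreasing for $t\ge T$, and*

$$\mathbf E\sup_{t\ge T}\max_{i\in C}\Big|e_i(t)-\sum_{j\in C}\Phi_{ij}(t,T)e_j(T)\Big|^2\le K^2\big(\sigma(T)-\sigma(\infty)\big),\tag{9}$$

*where $K=2\cdot4^{nm}(1+B)$ and $B$ is as in Lemma 3.*

The proof is in the appendix. We have not tried to optimize $K$. The first consequence does not require a connected network.

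**COROLLARY 6.** *Let $C$ be a component of $\mathcal G(\infty)$, and let $J_C(t)$ be the part of $J(t)$ collected in $C$. Suppose $\lambda_{\min}(J_C(t))\to\infty$. Then $\lambda(t)=\min_{j\in C}\lambda_{\min}(S_j(t))\to\infty$, and $\hat\theta_i(t)\to\theta$ almost surely and in mean square for every $i\in C$. If the noises are also jointly Gaussian, then almost surely*

$$\|\hat\theta_i(t)-\theta\|^2=O\Big(\frac{\log\log\lambda(t)}{\lambda(t)}\Big).$$

In the scalar model, $J_C(t)$ counts the measurements taken in $C$. So the statement conjectured in [9] holds for the padded scheme. By the law of the iterated logarithm, the Gaussian rate cannot be improved even for $n=m=1$.

## 6. CONVERGENCE IN THE VECTOR MODEL

Solving (8) gives

$$S_i(t)=\sum_{s<t}\sum_j\Phi_{ij}(t,s)H_j(s)^TH_j(s),\qquad r_i(t)=\sum_{s<t}\sum_j\Phi_{ij}(t,s)H_j(s)^T\varepsilon_j(s).\tag{10}$$

In particular, $\sum_iS_i(t)=J(t)$.

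Let $C$ be a component of $\mathcal G(\infty)$, and let $T_0$ be a time from which no link leaves $C$. If $C=\mathcal V$, take $T_0=0$. We use the standard consensus limit

$$\lim_{t\to\infty}\Phi_{ij}(t,s)=1/|C|,\qquad i,j\in C,\quad s\ge T_0.\tag{11}$$

To verify it, apply Lemma 3 with unit masses to a column of $\Phi(t,s)$, reading $t$ backward. The lemma shows that the column converges and that its limit agrees across each link of $\mathcal G(\infty)$. Its entries in $C$ sum to one.

### 6.1 Proof of Theorem 4

Let $\gamma(t)=u^TJ(t)^{-1}u$, which decreases to a limit $\gamma$. For fixed $T$ with $J(T)\succ0$, (10) and (11) give $S_i(t)\succeq(1/n-o(1))J(T)$. So $S_i(t)$ is eventually invertible, and letting $T\to\infty$ gives

$$\limsup_t\sigma_i(t)\le n\gamma.\tag{12}$$

Put $p_i(t)=S_i(t)^{-1}u$. The errors $e_i(t)$ and $u^T(\hat\theta_{\rm ML}(t)-\theta)$ are linear forms in the $\varepsilon_j(s)$. Their coefficient sequences, extended by zero for $s\ge t$, are

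$$a^i(t)=\big(\Phi_{ij}(t,s)H_j(s)p_i(t)\big)_{j,s},\qquad a^*(t)=\big(H_j(s)J(t)^{-1}u\big)_{j,s}.$$

The second moment of such a form is at most the squared $\ell^2$ norm of its coefficients. Equality holds for independent noises with covariances $\Sigma_j(s)$.

For $T\le t$, the inner product of $a^*(t)$ with each of $a^*(t)$, $a^*(T)$ and $a^i(t)$ equals $\gamma(t)$. Hence

$$\|a^*(T)-a^*(t)\|^2=\gamma(T)-\gamma(t),\qquad\|a^i(t)-a^*(t)\|^2=\|a^i(t)\|^2-\gamma(t).$$

So $a^*(t)$ converges in $\ell^2$ to a sequence of squared norm $\gamma$. To see that $a^i(t)$ has the same limit, it suffices to show

$$\limsup_t\|a^i(t)\|^2\le\gamma.\tag{13}$$

By (10),

$$\|a^i(t)\|^2=\sigma_i(t)-\sum_{s<t}\sum_j\Phi_{ij}(t,s)\big(1-\Phi_{ij}(t,s)\big)\|H_j(s)p_i(t)\|^2.\tag{14}$$

If $\gamma=0$, then (13) follows from (12).

Suppose $\gamma>0$. We have $1/\sigma_i(t)=\min\{x^TS_i(t)x:u^Tx=1\}$ and $\sum_iS_i(t)=J(t)$. Therefore $\sum_i1/\sigma_i(t)\le1/\gamma(t)\le1/\gamma$. Together with (12), this forces $\sigma_i(t)\to n\gamma$ for every $i$. By the Cauchy–Schwarz inequality,

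$$p_i(t)^TJ(T)p_i(t)\ge\sigma_i(t)^2/\gamma(T).$$

Keeping only the terms with $s<T$ in (14), and using (11), we find

$$\limsup_t\|a^i(t)\|^2\le n\gamma-\frac{n-1}{n^2}\cdot\frac{(n\gamma)^2}{\gamma(T)}.$$

Letting $T\to\infty$ proves (13).

All local errors and the centralized error thus have a common mean-square limit $e_\infty$. It satisfies $\mathbf E\,e_\infty^2\le\gamma$, with equality in the independent case. Since $\Phi(t,T)$ is stochastic, (9) gives

$$\mathbf E\sup_{t\ge T}\max_i|e_i(t)-e_\infty|^2\le2\sum_j\mathbf E\,|e_j(T)-e_\infty|^2+2K^2\big(\sigma(T)-\sigma(\infty)\big),$$

and the right side tends to zero. The centralized estimate is the one-node case of (8) with stacked measurements, so the same bound applies to it. Letting $u$ range over the coordinate vectors defines $\theta_\infty$ and proves the convergence. The covariance statement follows because $e_\infty=u^T(\theta_\infty-\theta)$ for every $u$. ∎

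### 6.2 Proof of Corollary 6

By (8), $\lambda(t)$ is nondecreasing for $t\ge T_0$. By (10) and (11), its limit is at least $\lambda_{\min}(J_C(T)-J_C(T_0))/|C|$ for every $T\ge T_0$, so it is infinite. For a unit vector $u$ and large $T$, Proposition 5 gives

$$\mathbf E\sup_{t\ge T}\max_{i\in C}e_i(t)^2\le(1+K)^2\sigma(T)\le n(1+K)^2/\lambda(T).$$

This proves both kinds of convergence.

For the rate, let $T_k$ be the first time $t\ge T_0$ with $\lambda(t)\ge2^k$, and let $Z_k=\sup_{t\ge T_k}\max_{i\in C}|e_i(t)|$. Then $\mathbf EZ_k=O(2^{-k/2})$, and every variable in the supremum has variance at most $2^{-k}$.

The Borell–TIS inequality [1, Theorem 2.1.1] states that the supremum $Z$ of an almost surely bounded, countable, centered Gaussian family with variances at most $\nu$ satisfies $\mathbf P(Z>\mathbf EZ+x)\le e^{-x^2/(2\nu)}$. With $x^2=4\cdot2^{-k}\log k$ the bound is $k^{-2}$. By the Borel–Cantelli lemma, $Z_k^2=O(2^{-k}\log k)$ almost surely. Since $2^k\le\lambda(t)<2^{k+1}$ for $T_k\le t<T_{k+1}$, the rate follows. ∎

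## 7. COUNTEREXAMPLES

Both examples use the original scheme on the path $1-2-3$, with independent standard Gaussian noises.

### 7.1 The conjecture is false

In the scalar model, let nodes 1 and 2 measure only at $t=0$, and let node 3 measure at every step. Link $\{2,3\}$ is always active. Link $\{1,2\}$ is active on an infinite set of times $R$. Then $\mathcal G(\infty)$ is connected and contains a persistent node, as [9, Conjecture 5] requires.

We have $c_{23}(t)\ge1/3$ for all $t$, and $c_{12}(t)=1/(t+3)$ for $t\in R$. By Theorem 1, node 1 is consistent if and only if $\sum_{t\in R}1/(t+3)=\infty$. Every infinite set $R$ that violates (3) therefore gives a counterexample.

For a direct check, take $R=\{4,8,16,\ldots\}$. The weight of $y_1(0)$ in the state of node 1 is always at least $\prod_{t\in R}(1-1/(t+3))>1/2$. Its error variance never falls below $1/4$.

### 7.2 Failure on a fixed graph in the vector model

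Let $m=2$, and keep both links always active. Node 3 measures at every step with $A_3=[\,0\ \ 1\,]$. Nodes 1 and 2 measure at times $0=t_1<t_2<\cdots$, with $A_1=I$ and $A_2=[\,0\ \ 1\,]$. Node 1 would be consistent on its own.

All $P_i(t)$ are diagonal. Their first entries $\pi_i(t)$ follow the scalar scheme, with data one at node 1 and zero elsewhere.

Suppose $t_1,\ldots,t_k$ have been chosen. If nodes 1 and 2 never measured again, we would have $c_{12}(t)=k^2/(2k+t+1)$ for $t\ge t_k$, and $c_{23}(t)\to k$. All nodes would be anchored, and Theorem 1(a) would give $\pi_i(t)\to0$. We can therefore choose $t_{k+1}>t_k$ with $\pi_1(t_{k+1}),\pi_2(t_{k+1})\le1/k^2$.

At time $t_{k+1}+1$, node 1 estimates the first coordinate of $\theta$ by a normalized weighted average of its own measurements. Since $M_{11}\ge d_1/d_1^{\rm ST}=1/2$, the newest measurement has unnormalized weight at least $1/(2k+2)$. All older ones together have weight at most $1/k^2$. The normalized weight of the newest measurement thus tends to one, and so does the error variance along these times.

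Here $\lambda_{\min}(J(t))\to\infty$, so by Theorem 4 the padded scheme is strongly consistent on the same data.

## APPENDIX

We prove Proposition 5. The local errors are not martingales. We show instead that they are driven by the output of a contractive linear filter with a finite-dimensional state, and that such filters preserve maximal inequalities.

### Contractive filters

Say that square-integrable random vectors $\varepsilon(0),\ldots,\varepsilon(\tau)$, of any finite dimensions, have *maximal constant* $\kappa$ if

$$\Big\|\max_{t\le\tau}\Big|\sum_{s\le t}g_s^T\varepsilon(s)\Big|\Big\|_{L^2}\le\kappa\|g\|,\qquad\|g\|^2=\sum_s\|g_s\|^2,$$

for all deterministic $g$. A *contractive filter of order $N$* is a recursion

$$(z(t+1),\xi(t))=F_t\,(z(t),\varepsilon(t)),\qquad z(0)=0,\quad z(t)\in\mathbf R^N,$$

where each $F_t$ is a deterministic linear map of Euclidean operator norm at most one.

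**LEMMA 7.** *If the input of a contractive filter of order $N\ge1$ has maximal constant $\kappa$, then its output $\xi$ has maximal constant $4^N\kappa$.*

The proof combines summation by parts and induction on dimension, as used for centralized least squares in [7, 4], with the idea of cascade factorization from time-varying systems theory [5].

*Proof for $N=1$.* Write

$$z(t+1)=a_tz(t)+b_t^T\varepsilon(t),\qquad\xi(t)=h_tz(t)+G_t\varepsilon(t).$$

By changing the signs of the states, we may assume $a_t\ge0$. We may even assume $a_t>0$: take a convex combination of $F_t$ with the contraction $(z,\varepsilon)\mapsto(z,0)$, and pass to the limit on the finite horizon.

Since $\|G_t\|\le1$, the terms $G_t\varepsilon(t)$ contribute at most $\kappa\|g\|$. For the remaining terms, suppose first that $g_s^Th_s\ge0$ for all $s$. Put

$$\Pi_t=a_0\cdots a_{t-1},\qquad X_k=b_k^T\varepsilon(k)/\Pi_{k+1},\qquad\Gamma_t=\sum_{s\le t}\Pi_s\,g_s^Th_s,$$

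with $\Pi_0=1$. Then $z(s)=\Pi_s\sum_{k<s}X_k$, and so

$$\sum_{s\le t}g_s^Th_sz(s)=\sum_{k<t}(\Gamma_t-\Gamma_k)X_k.\tag{15}$$

The sequence $\Gamma_t$ is nondecreasing. For $k<t$, the ratios $(\Gamma_t-\Gamma_k)/(\Gamma_\tau-\Gamma_k)$, with $0/0=0$, therefore lie in $[0,1]$ and are nonincreasing in $k$. By summation by parts, the absolute value of (15) is at most

$$\max_{l\le\tau}\Big|\sum_{k\le l}(\Gamma_\tau-\Gamma_k)X_k\Big|.\tag{16}$$

The full sum in (16) is the linear form $\sum_{s\le\tau}g_s^T(\xi(s)-G_s\varepsilon(s))$ in the input. Every deterministic input satisfies $\sum_s\|\xi(s)\|^2\le\sum_s\|\varepsilon(s)\|^2$, so the coefficient vector of this form has norm at most $2\|g\|$. Hence (16) has $L^2$ norm at most $2\kappa\|g\|$.

For general $g$, split the times according to the sign of $g_s^Th_s$. The norms of the two parts sum to at most $\sqrt2\|g\|$. The resulting constant is $(1+2\sqrt2)\kappa\le4\kappa$.

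*Induction step.* We factor a filter of order $N\ge2$ into filters of orders one and $N-1$. Write $z(t+1)=U_tz(t)+V_t\varepsilon(t)$. Working backward in time, choose unit vectors $\omega_t$ and scalars $a_t$ with $U_t^T\omega_{t+1}=a_t\omega_t$. Then $\zeta(t)=\omega_t^Tz(t)$ satisfies

$$\zeta(t+1)=k_t^T(\zeta(t),\varepsilon(t)),\qquad k_t=(a_t,V_t^T\omega_{t+1}),\qquad\|k_t\|\le1.$$

Define $\varepsilon'(t)=(I-k_tk_t^T)^{1/2}(\zeta(t),\varepsilon(t))$. Then

$$\zeta(t+1)^2+\|\varepsilon'(t)\|^2=\zeta(t)^2+\|\varepsilon(t)\|^2,$$

so $\varepsilon'$ is the output of a contractive filter of order one.

Let $z'(t)\in\mathbf R^{N-1}$ be the component of $z(t)$ orthogonal to $\omega_t$, in orthonormal coordinates. Subtracting the last identity from the contraction inequality for $F_t$ gives

$$\|z'(t+1)\|^2+\|\xi(t)\|^2\le\|z'(t)\|^2+\|\varepsilon'(t)\|^2.$$

This holds for every value of $(z(t),\varepsilon(t))$, and all four vectors are linear in that value. Hence $(z'(t+1),\xi(t))$ is a well-defined linear contraction of $(z'(t),\varepsilon'(t))$ on the range of the latter. Extend this map by zero on the orthogonal complement. We obtain a contractive filter of order $N-1$ from $\varepsilon'$ to $\xi$. ∎

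### Proof of Proposition 5

Unless stated otherwise, node indices range over $C$ and $t\ge T$. The restriction of $W(t)$ to $C$ is then doubly stochastic, and (8) shows that $S_i(t)\succ0$. Let $z(t)$ stack the vectors $S_i(t)^{-1/2}r_i(t)$. Its dimension is at most $nm$.

*Step 1: second moments.* By (10), and because an orthogonal projection does not increase norms,

$$r_i(t)^TS_i(t)^{-1}r_i(t)\le\sum_{s<t}\sum_{j\in\mathcal V}\Phi_{ij}(t,s)\|\varepsilon_j(s)\|^2.$$

Summing over $i$ shows that $z(t)$ is a linear contraction of the past noises. These are uncorrelated across time, so $\mathbf E\,z(t)z(t)^T\preceq I$. In particular, $\mathbf E\,e_i(t)^2\le\sigma_i(t)$.

*Step 2: a one-step inequality.* Fix $t$ and omit it from the notation, writing $S_i^+=S_i(t+1)$. For arbitrary vectors $b_j$ and $\psi_j$, let $b_i^+=\sum_jW_{ij}(b_j+H_j^T\psi_j)$, and consider the quadratic form

$$\mathcal Q_i(b,\psi)=\sum_jW_{ij}\big(b_j^TS_j^{-1}b_j+\|\psi_j\|^2\big)-(b_i^+)^T(S_i^+)^{-1}b_i^+.$$

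With $x=(S_i^+)^{-1}b_i^+$, expanding the squares shows that

$$\mathcal Q_i(b,\psi)=\sum_jW_{ij}\big(\|S_j^{-1/2}b_j-S_j^{1/2}x\|^2+\|\psi_j-H_jx\|^2\big)\ge0.$$

Convexity of this kind also underlies the Lyapunov analysis in [10]. We evaluate the form at two points. At $b_j=u$, $\psi_j=0$, its value is

$$\alpha_i(t)=\sum_jW_{ij}(t)\sigma_j(t)-\sigma_i(t+1).$$

At $b_j=r_j(t)$, $\psi_j=\varepsilon_j(t)$, call its value $\beta_i(t)$. The associated bilinear form, evaluated at these two points, is $-\eta_i(t)$, where

$$\eta_i(t)=e_i(t+1)-\sum_jW_{ij}(t)e_j(t).$$

The Cauchy–Schwarz inequality gives $\eta_i(t)^2\le\alpha_i(t)\beta_i(t)$. Since the columns of $W(t)$ sum to one,

$$\sum_i\alpha_i(t)=\sigma(t)-\sigma(t+1),\qquad\sum_i\beta_i(t)\le\|z(t)\|^2+\|\varepsilon(t)\|^2-\|z(t+1)\|^2.\tag{17}$$

The first identity shows that $\sigma(t)$ is nonincreasing.

*Step 3: the filter.* Let $\xi_i(t)=\eta_i(t)/\sqrt{\alpha_i(t)}$, or zero if $\alpha_i(t)=0$. In both cases $\eta_i=\sqrt{\alpha_i}\,\xi_i$ and $\xi_i^2\le\beta_i$. The numbers $\alpha_i(t)$ are deterministic, and Step 2 holds for all values of $(z(t),\varepsilon(t))$. By (17), the linear map

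$$(z(t),\varepsilon(t))\mapsto(z(t+1),\xi(t))$$

is therefore a contraction.

Add one initial step that starts from the zero state and loads the input $z(T)$ into the state, with zero output. We get a contractive filter of order at most $nm$ with inputs $z(T),\varepsilon(T),\varepsilon(T+1),\ldots$. These inputs are martingale differences with second moments at most $I$. By Doob's $L^2$ inequality, they have maximal constant 2 on every finite horizon.

Let $Y_i(t)=\sum_{s=T}^{t-1}\eta_i(s)$. Apply Lemma 7 with coefficient $\sqrt{\alpha_i(s)}$ on $\xi_i(s)$, let the horizon tend to infinity, and sum over $i$. By (17),

$$\sum_i\mathbf E\sup_{t\ge T}Y_i(t)^2\le(2\cdot4^{nm})^2\big(\sigma(T)-\sigma(\infty)\big).\tag{18}$$

*Step 4: spatial mixing.* Since $e(t+1)=W(t)e(t)+\eta(t)$, summation by parts gives

$$e(t)-\Phi(t,T)e(T)=Y(t)+\sum_{s=T}^{t-1}\big(\Phi(t,s)-\Phi(t,s+1)\big)Y(s).$$

Apply Lemma 3 with $c(s)=W(s)$, unit masses, and $f_j(s)=\Phi_{ij}(t,s)$. It gives

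$$\sum_s\sum_j|\Phi_{ij}(t,s)-\Phi_{ij}(t,s+1)|\le B.$$

Every coordinate of $e(t)-\Phi(t,T)e(T)$ is thus at most $(1+B)\sup_s\max_j|Y_j(s)|$ in absolute value. Combining this with (18) proves (9). ∎
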